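# A Short Proof of Frequency Domain Coherence in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min, Pates and Mallada bounded the distance between the transfer matrix of a linear network with symmetric Laplacian coupling and a rank-one matrix given by the harmonic mean of the node dynamics. Their bound holds where this mean and the inverse node dynamics are bounded and the effective algebraic connectivity is large enough. We derive the same bound from two identities and one chain of inequalities, with no change of basis or block inversion. Convergence under growing connectivity follows on every compact set that avoids the poles of the harmonic mean and the zeros of the products $fg_i^2$, where $f$ is the coupling and the $g_i$ are the node dynamics. The last condition is missing from the convergence theorem of their 2023 preprint. We show that it is necessary under the hypotheses of that theorem, so our proof covers every case in which the theorem is true. The argument also gives the optimal constants in the bound.

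## 1 Introduction

Strongly coupled nodes tend to respond to a disturbance as a single unit, even when their dynamics differ. Min, Pates and Mallada [1] made this precise for linear networks. Their main result says that the network transfer matrix approaches a rank-one matrix as the effective algebraic connectivity grows. It consists of an explicit bound [1, Lemma 1], the resulting convergence theorem under high connectivity [1, Theorem 2], and a companion theorem at poles of the coupling dynamics [1, Theorem 3]. All statements and numbers quoted from [1] refer to the arXiv version of February 2023.

The work lies in the bound. Its proof, in [1] and in the earlier note [2], passes to an eigenbasis of the Laplacian and inverts a $2\times2$ block matrix. It then estimates an off-diagonal block, an inverse diagonal block and an inverse Schur complement, and combines these estimates over the four blocks of the error. We know of no simpler earlier proof.

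### 1.1 Our contribution

We estimate the error directly from the network equation and never compute an inverse. For rational dynamics and a symmetric Laplacian, we obtain the following.

- We prove the bound of [1], with the same hypotheses and constants, in a few lines (Lemma 1). The same inequality shows that the transfer matrix exists at the point considered.
- We deduce convergence under high connectivity, on compact sets with no pole of the harmonic mean and no zero of any $fg_i^2$ (Theorem 2). We also deduce convergence, for a connected network, at a common pole of the $fg_i^2$ where the harmonic mean is finite (Theorem 3).
- We show that Theorems 2 and 3 of [1] are false as printed, because poles of the $g_i^{-1}$ can cancel in their sum. For the former, our condition excludes exactly the false cases (Proposition 6).
- We find the best constants in the bound by changing one number in its proof (Proposition 5).

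### 1.2 Other related work

**Coherence in power networks:** Saba and Groß [3] use the bound of [1] in a stability certificate. Häberle et al. [4] obtain the low-frequency limit for integrator coupling through an eigendecomposition of the Laplacian. Liu, Liu and You [5] give time-domain bounds for nonlinear nodes.

**Large coupling limits:** Resolvents of $A+\beta B$ as $\beta\to\infty$ have been studied by Schur complements [6] and by Neumann series [7]. Theorem 3.3 of [7] allows non-self-adjoint operators. It gives a rate $C/\beta$ for fixed $B$ and a sufficiently large spectral parameter.

**Galerkin approximation and deflation:** Our tools come from numerical analysis. The coherent response is the Galerkin approximation of the true response by a constant vector. The matrix $I-KD$ below is the corresponding deflation projector [8, 9], and our first inequality is Babuška's quasi-optimality estimate [10]. Absorbing a lower-order term and then deducing existence from uniqueness is familiar from Schatz's argument [11]. The refinement in Proposition 5 follows an idea of Xu and Zikatanov [12]. Our contribution is to apply these ideas to network coherence. The proofs do not rely on any cited result.

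### 1.3 Paper organization

Section 2 gives the model and the statement to be proved. Section 3 contains the complete proof. Section 4 shows that the constants and the added condition are sharp, with proofs in the appendices. Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm on $\mathbb C^n$ or the induced matrix norm, $\top$ is the transpose without conjugation, and $j=\sqrt{-1}$. We write $\mathbf 1$ for the all-ones vector and $y_\perp=y-\frac1n\mathbf 1\mathbf 1^\top y$. Rational functions are evaluated after cancelling common factors. The norm of a rational matrix is $+\infty$ where the matrix is undefined.

## 2 Problem Setup

The network has $n\ge2$ nodes with dynamics $g_1(s),\dots,g_n(s)$ and coupling dynamics $f(s)$. These are proper rational functions. We assume that neither they nor $\sum_i g_i^{-1}$ vanish identically.

The graph Laplacian $L$ is real symmetric, with $L\mathbf 1=0$ and eigenvalues $0=\lambda_1(L)\le\lambda_2(L)\le\dots\le\lambda_n(L)$. Since $Ly=Ly_\perp$ and the eigenvalues of $L$ on $\mathbf 1^\perp$ are at least $\lambda_2(L)$,

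$$
\lambda_2(L)\,\|y_\perp\|\le\|Ly\|\qquad\text{for all }y\in\mathbb C^n. \tag{1}
$$

Let $G(s)=\operatorname{diag}\{g_i(s)\}$ and $D(s)=G^{-1}(s)$. The transfer matrix of the network is

$$
T(s)=\big(I+G(s)f(s)L\big)^{-1}G(s)=\big(D(s)+f(s)L\big)^{-1}.
$$

The coherent dynamics and the associated rank-one matrix are

$$
\bar g(s)=\Big(\frac1n\sum_{i=1}^n g_i^{-1}(s)\Big)^{-1},\qquad K(s)=\frac1n\,\bar g(s)\,\mathbf 1\mathbf 1^\top .
$$

These definitions give $\|K\|=|\bar g|$ and

$$
KL=0,\qquad KD\mathbf 1=\mathbf 1. \tag{2}
$$

As in [1], we call $|f(s)|\lambda_2(L)$ the *effective algebraic connectivity*.

### 2.1 Motivating example: two-node network

Let $n=2$ and $\lambda=\lambda_2(L)$. Write $g_1^{-1}=a+b$ and $g_2^{-1}=a-b$, so that $\bar g=1/a$. In the orthonormal basis $(1,\pm1)^\top/\sqrt2$,

$$
D+fL=\begin{bmatrix}a&b\\ b&a+f\lambda\end{bmatrix},\qquad
T-K=\frac{1}{a\,(af\lambda+a^2-b^2)}\begin{bmatrix}b\\-a\end{bmatrix}\begin{bmatrix}b&-a\end{bmatrix}.
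$$

Hence

$$
\|T-K\|=\frac{|a|^2+|b|^2}{|a|\,|af\lambda+a^2-b^2|}. \tag{3}
$$

The coupling therefore has to dominate the *square* of the mismatch $b$. This can fail even when $\bar g$ is constant. Take

$$
g_1(s)=\frac{s}{3s+1},\qquad g_2(s)=-\frac{s}{s+1}. \tag{4}
$$

Then $\bar g=a=1$ and $b=2+1/s$. For both $f=1$ and $f=1/s$, formula (3) gives $\|T(s)-K(s)\|\to1$ as $s\to0$, whatever the value of $\lambda$.

### 2.2 Goal of this work

Theorem 2 of [1] considers a compact set $S\subset\mathbb C$ such that

$$
S\text{ contains no zero or pole of }\bar g,\qquad \inf_{s\in S}|f(s)|>0, \tag{5}
$$

and asserts that

$$
\lim_{\lambda_2(L)\to\infty}\ \sup_{s\in S}\|T(s)-K(s)\|=0. \tag{6}
$$

The proof in [1] infers from (5) that no $g_i$ vanishes on $S$. Example (4), with $f=1$ and $0\in S$, shows that both this inference and (6) can fail. With $f=1/s$ and $s_0=0$, the same example contradicts [1, Theorem 3]. That theorem asserts $\|T(s)-K(s)\|\to0$, for a connected network, at any pole $s_0$ of $f$ that is neither a zero nor a pole of $\bar g$.

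Our goal is to prove the explicit bound of [1] unchanged, and to prove (6) in every case of (5) in which it is true. We do not treat the time-domain and probabilistic applications in [1].

## 3 Coherence in Frequency Domain

The following is [1, Lemma 1]. The statement there also admits equality in the condition on $\mu$, where the bound is infinite.

**Lemma 1.** *Suppose that $s_0$ is not a pole of $f$, that $|\bar g(s_0)|\le M_1$, and that $\max_i|g_i^{-1}(s_0)|\le M_2$. If $\mu:=|f(s_0)|\lambda_2(L)>M_2+M_1M_2^2$, then $D(s_0)+f(s_0)L$ is invertible and*

$$
\|T(s_0)-K(s_0)\|\le\frac{(1+M_1M_2)^2}{\mu-M_2-M_1M_2^2}. \tag{7}
$$

**Proof.** Evaluate everything at $s_0$. The number $c=1+M_1M_2$ bounds both $\|I-KD\|$ and $\|I-DK\|$. Given $y\in\mathbb C^n$, let $u=(D+fL)y$ and $x=y-Ku$. By (2) and the definitions of $u$ and $x$,

$$
x=(I-KD)y=(I-KD)y_\perp,\qquad fLy=u-Dy=(I-DK)u-Dx .
$$

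Together with (1), these identities give

$$
\mu\|x\|\ \le\ c\,\mu\|y_\perp\|\ \le\ c\,\|fLy\|\ \le\ c^2\|u\|+cM_2\|x\| .
$$

Thus $\|y-Ku\|\le c^2\|u\|/(\mu-cM_2)$. In particular $u=0$ forces $y=0$, so $D+fL$ is invertible. Then $y=Tu$ with $u$ arbitrary, and (7) follows. ∎

The two identities have a direct meaning. The first says that the error $x$ depends only on the disagreement $y_\perp$ between the nodes. The second bounds the coupling signal $fLy$ in terms of the input and the error, so a large gain forces a small disagreement.

### 3.1 Coherence under high network connectivity

**Theorem 2.** *Let $S\subset\mathbb C$ be a compact set containing no pole of $\bar g$ and no zero of any $fg_i^2$. Then (6) holds, with rate $O(1/\lambda_2(L))$. In particular, (6) holds if $S$ satisfies (5) and no $g_i$ vanishes on $S$.*

**Proof.** The rational functions $\bar g$ and $1/(fg_i^2)$ have no poles in $S$. So there are an open set $U\supset S$ and constants $M,R>0$ such that $|\bar g|\le M$ and $|1/(fg_i^2)|\le R$ on $U$ for all $i$.

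Let $\lambda_2(L)>2MR$, and let $s\in U$ be neither a zero nor a pole of $f$. We may take $M_1=M$ and $M_2^2=R|f(s)|$. The definition of $\bar g$ gives $1\le M_1M_2$, and hence $M_2\le M_1M_2^2$. Lemma 1 therefore applies and yields

$$
\|T(s)-K(s)\|\le\frac{4M_1^2M_2^2}{|f(s)|\lambda_2(L)-2M_1M_2^2}=\frac{4M^2R}{\lambda_2(L)-2MR}. \tag{8}
$$

Since $T-K$ is rational, this bound extends to the finitely many omitted points of $U$. Now let $\lambda_2(L)\to\infty$. ∎

### 3.2 Coherence under high coupling gain

**Theorem 3.** *Let $\lambda_2(L)>0$, and let $s_0$ be a pole of every $fg_i^2$ but not a pole of $\bar g$. Then $\lim_{s\to s_0}\|T(s)-K(s)\|=0$. In particular, this holds at any pole of $f$ that is neither a pole of $\bar g$ nor a zero of any $g_i$.*

**Proof.** Apply (8) on discs $U$ shrinking to $s_0$. We can keep $M$ fixed and let $R\to0$. ∎

### 3.3 Coherence in large-scale networks

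The bound (7) does not involve $n$, so it also gives [1, Theorem 11], with no added hypothesis. Given a sequence of nodes, let $T_n$, $K_n$ and $\bar g_n$ correspond to the first $n$ nodes and a Laplacian $L_n$.

**Corollary 4.** *Suppose that $|\bar g_n|\le M_1$, $|g_i^{-1}|\le M_2$ and $|f|\ge F>0$ on a set $S$, for all $n$ and $i$. If $\lambda_2(L_n)\to\infty$, then $\sup_{s\in S}\|T_n(s)-K_n(s)\|\to0$.*

**Proof.** Let $n$ be large. At poles of $f$ in $S$, the error is zero by Theorem 3. At the other points of $S$, (7) holds with $F\lambda_2(L_n)$ in place of $\mu$. ∎

## 4 Sharpness of the Results

Nothing in Section 3 depends on this section.

### 4.1 Optimal constants

The proof of Lemma 1 works for any $c$ that bounds $\|I-KD\|$ and $\|I-DK\|$, provided $\mu>cM_2$. One can in fact take $c=M_1M_2$.

**Proposition 5.** *In Lemma 1 it suffices to assume $\mu>M_1M_2^2$, and then*

$$
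\|T(s_0)-K(s_0)\|\le\frac{M_1^2M_2^2}{\mu-M_1M_2^2}. \tag{9}
$$

*For all $M_1,M_2>0$ with $M_1M_2\ge1$ and all $\mu>M_1M_2^2$, some two-node network attains equality.*

The proof is in Appendix A. The hypotheses of Lemma 1 force $M_1M_2\ge1$, so (9) is the best bound that depends only on $M_1$, $M_2$ and $\mu$.

### 4.2 Necessity of the condition on zeros

**Proposition 6.** *Let $S$ be a compact set satisfying (5). Then (6) holds if and only if $S$ contains no zero of any $fg_i^2$.*

The proof is in Appendix B. Thus Theorem 2 covers every choice of $g_1,\dots,g_n$, $f$ and $S$ for which the hypotheses and the conclusion of [1, Theorem 2] both hold.

## 5 Conclusions

The coherence bound of Min, Pates and Mallada follows from the spectral gap inequality (1) and the two relations (2). The harmonic mean enters because it is the one scalar for which $I-KD$ annihilates constant vectors. The same argument gives the optimal constants. Under the hypotheses (5), it also gives uniform convergence on exactly those compact sets on which that convergence holds.

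## Appendix A. Proof of Proposition 5

Evaluate everything at $s_0$. Since $I-DK=(I-KD)^\top$, the bound (9) follows from the proof of Lemma 1 once we show that $\|I-KD\|\le M_1M_2$. This is a consequence of Kato's identity $\|I-P\|=\|P\|$ for projections $P\ne0,I$ (see [12, 13]), but we prove it directly.

Let $d=D\mathbf 1$, and suppose that $x=(I-KD)y\ne0$. Then $y-x\in\mathbb C\mathbf 1$. Also $d^\top x=0$, because $d^\top K=\mathbf 1^\top$. So for every $t\in\mathbb C$,

$$
\frac n{M_1}\le|d^\top\mathbf 1|=|d^\top(\mathbf 1-tx)|\le\sqrt n\,M_2\,\|\mathbf 1-tx\| .
$$

It follows that

$$
\frac{\|y\|}{\|x\|}\ \ge\ \frac{\operatorname{dist}(x,\mathbb C\mathbf 1)}{\|x\|}\ =\ \frac{\operatorname{dist}(\mathbf 1,\mathbb Cx)}{\sqrt n}\ \ge\ \frac1{M_1M_2}.
$$

The equality holds because both sides equal $\big(1-|\mathbf 1^\top x|^2/(n\|x\|^2)\big)^{1/2}$. This proves (9).

For the case of equality, let $a=1/M_1$ and $\beta=(M_2^2-a^2)^{1/2}$. Take

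$$
g_1(s)=\frac1{a+\beta s},\quad g_2(s)=\frac1{a-\beta s},\quad f(s)=\frac1{s^2},\quad s_0=j,\quad \lambda_2(L)=\mu .
$$

At $s_0$ we have $\bar g=M_1$, $|g_i^{-1}|=M_2$, $f=-1$ and, in the notation of Section 2.1, $b=j\beta$. Formula (3) gives

$$
\|T(s_0)-K(s_0)\|=\frac{M_2^2}{a\,(a\mu-M_2^2)}=\frac{M_1^2M_2^2}{\mu-M_1M_2^2}. \qquad\blacksquare
$$

## Appendix B. Proof of Proposition 6

Sufficiency is Theorem 2. For necessity, let $s_0\in S$ be a zero of some $fg_i^2$. By (5), $s_0$ is not a zero of $f$, so it is a zero of some $g_i$. Let $m\ge1$ be the largest order to which any $g_i$ vanishes at $s_0$. Then $(s-s_0)^{2m}f(s)\to0$ as $s\to s_0$.

Write $d_i=g_i^{-1}$ and $v_i=\lim_{s\to s_0}(s-s_0)^md_i(s)$. The $v_i$ are not all zero. Their sum is zero, because $\sum_id_i=n/\bar g$ has no pole at $s_0$. Hence $v_i\ne0$ for some $i<n$, and we can choose $w_1,\dots,w_{n-1}>0$ with

$$
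\sum_{i<n}\frac{v_i^2}{w_i}\ne0. \tag{10}
$$

Let $L_0$ be the Laplacian of the star that joins each node $i<n$ to node $n$ with weight $w_i$. Take $L=kL_0$, so that $\lambda_2(L)\to\infty$ as $k\to\infty$.

Suppose that (6) holds. Then $y(s)=T(s)\mathbf 1$ has no pole at $s_0$ for large $k$, and $y(s_0)\to\bar g(s_0)\mathbf 1$ as $k\to\infty$. The first $n-1$ rows of $(D+fL)y=\mathbf 1$, and the sum of all its rows, read

$$
kfw_i\,(y_i-y_n)=1-d_iy_i\quad(i<n),\qquad \sum_{i=1}^n d_iy_i=n .
$$

Therefore

$$
kf\Big(n-\frac{n\,y_n}{\bar g}\Big)=kf\sum_{i<n}d_i\,(y_i-y_n)=\sum_{i<n}\frac{d_i-d_i^2y_i}{w_i}.
$$

Fix a large $k$, multiply by $(s-s_0)^{2m}$, and let $s\to s_0$. The left side tends to zero, so $\sum_{i<n}v_i^2\,y_i(s_0)/w_i=0$. Letting $k\to\infty$ gives $\bar g(s_0)\sum_{i<n}v_i^2/w_i=0$. Since $\bar g(s_0)\neq0$, this contradicts (10). ∎
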